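\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\1{\mathbf{1}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\vb{\overline{v}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\mmse}{mmse}

\title{Minimax Crowdsourcing From Bounded, Unbiased Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourcing systems that learn without ground truth usually posit a model of how errors arise. We assume only that rounds are iid, estimates are bounded, and each crowdworker is unbiased given the outcome. Errors can otherwise have any joint distribution, which can vary with the outcome. We develop an approach -- {\it explain-the-crowd} -- that minimizes a convex self-supervised loss. Given a lower bound on the second moment of outcomes, it is asymptotically minimax in squared error for every distribution of estimates. With $K$ crowdworkers, $O(\epsilon^{-5}\log 2K)$ rounds suffice to come within $O(\epsilon)$ of what any policy can guarantee when the assumptions are relaxed by $\epsilon$. A variant that needs no such lower bound loses a factor of at most four, which is optimal. If estimates have a joint density, this variant converges to a directional derivative of a convex function, the only aggregator that is within a constant factor of minimax at every signal level. For small errors and under regularity conditions, it matches, to first order, an oracle that weights crowdworkers using the error covariance at the current outcome. Fixed weights can be worse by an arbitrarily large factor.
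\end{abstract}

\section{Introduction}

Forecasting panels, annotation pipelines, and committees of language models all combine several estimates of a quantity that nobody gets to observe. The usual combination is the average. It wastes information when some members are more skilled than others or when several of them make the same mistakes, as language model judges often do \citep{kohli2026}.

\citet{kagrecha2024} showed that both problems can be corrected without ground truth. Their approach, predict-each-worker, derives aggregation weights from self-supervised learning (SSL) models. When outcomes and errors are Gaussian and independent of one another, and the outcome variance is known, it converges to the best possible group estimate. A striking feature of this result is that the error covariance matrix needs no structure. The weights can be learned because the crowdworkers are unbiased, however strongly they depend on each other.

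The larger aim of that work was to handle relationships that fixed weights cannot express. For example, one forecaster may be reliable in expansions and another in recessions, or two annotators may share a source only on extreme items. Its authors proposed neural networks for such settings but left open what can be guaranteed. The difficulty is that many relationships between estimates and outcomes produce exactly the same data. A flexible model can fit the data perfectly and still aggregate poorly.

This paper determines what can be guaranteed when estimates are bounded and unbiased and nothing else is assumed about errors. Our approach, {\it explain-the-crowd}, considers every outcome process that could have produced the observed estimates and hedges against the hardest one. We establish three main results.

First, given a lower bound on the second moment of outcomes, explain-the-crowd is asymptotically minimax, separately for each distribution of estimates (Theorem~\ref{thm:minimax}). The comparison is with all policies, including those that use arbitrarily large neural networks or know that distribution in advance. Even so, there is no curse of dimensionality. For any fixed slack in the assumptions, the number of rounds required is logarithmic in the number of crowdworkers, and the computation per round is linear.

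Second, if estimates have a joint density, there is a canonical aggregator that needs no information about outcomes (Theorem~\ref{thm:canonical}). Among convex functions that are at least $z^2$ when everyone reports $z$, take one with the smallest expected value. The group estimate is half the sum of its partial derivatives. This aggregator is within a factor of four of minimax at every signal level, and no other aggregator is within any constant factor.

Third, these worst-case guarantees can be strong. Suppose errors are small and vary regularly with the outcome. To first order, the minimax error and the error of the canonical aggregator then both equal that of an oracle that is told the error covariance at the current outcome and chooses weights accordingly (Theorem~\ref{thm:small}). Already with two crowdworkers, fixed weights can be worse by an arbitrarily large factor.

\section{Problem Formulation}
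\label{sec:form}

A center engages the same $K$ crowdworkers in rounds $t=1,2,\ldots$. In round $t$ it receives estimates $Y_t\in[-1,1]^K$ of an outcome $Z_t$, which it never observes. Estimates can be continuous or discrete. The pairs $(Y_t,Z_t)$ are iid copies of a pair $(Y,Z)$, and $P$ denotes the distribution of $Y$. Our one modeling assumption is that crowdworkers are {\it unbiased}:
\begin{align}
\label{eq:unbiased}
\E[Y\mid Z]=Z\1,
\end{align}
where $\1$ is the vector of ones. Additive zero-mean errors that are independent of the outcome satisfy \eqref{eq:unbiased}. So do errors whose size and dependence change with the outcome.

A {\it policy} maps $Y_{1:t}$ to a group estimate $\hat Z_t$, and its {\it error} is $\E[(\hat Z_t-Z_t)^2]$. An {\it aggregator} is a fixed function of the current estimates. The most that the center can learn from data is $P$, so we need a term for the possibilities that remain.

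\begin{definition}[explanation]
An {\it explanation} is a random variable $Z'\in[-1,1]$ that is jointly distributed with $Y\sim P$. We identify it with this joint distribution and write
\begin{align*}
\bias(Z')=\E\big\|\E[Y\mid Z']-Z'\1\big\|_\infty,
\qquad
\mmse(Z')=\E\big[\V[Z'\mid Y]\big].
\end{align*}
For $v,\beta\ge0$, let $\C_\beta(v)$ be the set of explanations with $\bias(Z')\le\beta$ and $\E[Z'^2]\ge v-\beta$.
\end{definition}

The quantity $\mmse(Z')$ is the error of a clairvoyant who knows that $Z'$ is the correct explanation. We call $\E[Z'^2]$ the {\it signal level}, and we let $v_*$ be the largest signal level of an unbiased explanation. For $0\le v\le v_*$, define
\begin{align*}
R_\beta(v)=\max_{Z'\in\C_\beta(v)}\mmse(Z'),\qquad R(v)=R_0(v).
\end{align*}
These quantities depend only on $P$. Lemma~\ref{lem:compact} shows that the maxima are attained.

We first suppose that the center knows a number $\vb\in[0,\E[Z^2]]$. It plays the role of the outcome variance in predict-each-worker. By \eqref{eq:unbiased}, the error of averaging is $\E[(\1^\top Y/K)^2]-\E[Z^2]$, so specifying $\vb$ amounts to bounding the error of averaging. No amount of data distinguishes among the members of $\C_0(\vb)$, and our objective is to minimize the largest error over this set.

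\citet{kagrecha2024} define the outcome as the consensus of an infinite population. For a given set of $K$ crowdworkers, that definition excludes no explanation: $Z'$ is the consensus of a population with $2K$ equally common types, who report $Y_k$ and $2Z'-Y_k$. A prior over populations could make some explanations unlikely, but we use no such prior.

\section{Crowdsourcing Based on Unbiasedness}

We introduce explain-the-crowd in three stages. We begin with the inequality on which it rests, then give an efficient algorithm, and finally remove the need for $\vb$.

\subsection{The General Approach}

\subsubsection*{Self-supervised learning}

Take any bounded function $w:[-1,1]\to\R^K$ and any $\lambda\ge0$. For every member of $\C_0(\vb)$, the quantity $\lambda(Z^2-\vb)+w(Z)^\top(Y-Z\1)$ has a nonnegative mean. Hence every aggregator $f$ satisfies
\begin{align}
\label{eq:cert}
\E[(f(Y)-Z)^2]\le\E\Big[\sup_{z\in[-1,1]}\big\{(f(Y)-z)^2+\lambda(z^2-\vb)+w(z)^\top(Y-z\1)\big\}\Big].
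\end{align}
The right-hand side involves no outcomes, so it can serve as an SSL loss. We can think of $z$ as the choice of an adversary, and of $w$ and $\lambda$ as prices that discourage the adversary from violating our assumptions.

\subsubsection*{Aggregation}

Once prices are fixed, the best value of $f(y)$ in \eqref{eq:cert} solves a one-dimensional convex problem. The center therefore never has to fit a function of $K$ variables. It fits only $\lambda$ and the curve $w$. We will see that this loses nothing.

\subsection{A Concrete Algorithm}

Fix an integer $m\ge2$, and divide $[-1,1]$ into closed intervals $I_1,\ldots,I_m$ of length $2/m$. Let $\A$ consist of the $2m$ pairs $(j,z)$ such that $z$ is an endpoint of $I_j$. With one price vector $w_j\in\R^K$ per interval, the SSL loss is
\begin{align}
\label{eq:loss}
\ell(w,\lambda;y)=\min_{x\in\R}\ \max_{(j,z)\in\A}\big\{(x-z)^2+\lambda(z^2-\vb)+w_j^\top(y-z\1)\big\}.
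\end{align}
This loss is convex in $(w,\lambda)$, and the minimizing $x$ is the group estimate. Zero is a subgradient at that minimizer, so there is a distribution $\mu$, supported on maximizing pairs, under which $z$ has mean $x$. Algorithm~\ref{alg:etc} treats a draw from $\mu$ as an imagined outcome. It raises prices against whatever bias, or shortfall in signal, these imagined outcomes accumulate.

\begin{algorithm}
\caption{Explain-the-crowd}\label{alg:etc}
\begin{algorithmic}[1]
\Procedure{ExplainTheCrowd}{$m$, $\vb$}
\State $\lambda\gets0$, and $G_j\gets0\in\R^K$ for $j=1,\ldots,m$
\For{$t=1,2,\ldots$}
  \State // Aggregation
  \State $w_{j,k}\gets-m\sinh(G_{j,k}/m^2)\big/\sum_{k'}\cosh(G_{j,k'}/m^2)$ for all $j,k$
  \State $(\hat Z_t,\ell_t)\gets$ the minimizer and the value of \eqref{eq:loss} at $y=Y_t$
  \State // SSL
  \State $\mu_t\gets$ a distribution on maximizing pairs under which $z$ has mean $\hat Z_t$
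  \State $G_j\gets G_j+\sum_z\mu_t(j,z)(Y_t-z\1)$ for all $j$
  \State $\lambda\gets$ the point of $[0,m]$ nearest to $\lambda-\frac1m\sum_{j,z}\mu_t(j,z)(z^2-\vb)$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The objective in \eqref{eq:loss} is $x^2$ plus the upper envelope of $2m$ lines with sorted slopes. A round therefore takes $O(mK)$ operations. The following is our first main result.

\begin{theorem}[minimax optimality]
\label{thm:minimax}
For every $K$, $P$, and $\vb\in[0,v_*]$, the following hold.
\begin{enumerate}
\item[(i)] There is a member of $\C_0(\vb)$ under which every policy has error at least $R(\vb)$ in every round.
\item[(ii)] If $T\ge m^5\log(2K)$, then under every member of $\C_0(\vb)$, Algorithm~\ref{alg:etc} satisfies
\begin{align*}
\underbrace{\frac1T\sum_{t=1}^T\E[(\hat Z_t-Z_t)^2]}_{\mathrm{error}}
\le\underbrace{\frac1T\sum_{t=1}^T\E[\ell_t]}_{\mathrm{SSL\ loss}}
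\le R_{4/m}(\vb)+\frac6m.
\end{align*}
\item[(iii)] As $\beta\downarrow0$, $R_\beta(\vb)\downarrow R(\vb)$. There is a policy, depending only on $K$ and $\vb$, whose largest error over $\C_0(\vb)$ converges to $R(\vb)$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The idea is that the prices force the imagined outcomes to form a nearly unbiased explanation. Since $\hat Z_t$ is their conditional mean, the SSL loss is essentially at most the clairvoyant's error under that explanation. No policy can guarantee less. The SSL loss is thus an observable bound on expected error, and it becomes the tightest valid bound.

Part (ii) allows the benchmark a slack of $4/m$. The next result, proved in Appendix~\ref{app:slack}, shows that a bound that is uniform over $P$ needs some slack.

\begin{theorem}
\label{thm:slack}
Let $K=3$ and $\vb=1/16$. For every policy and every $t$, there is an unbiased crowd with $\E[Z^2]=\vb$ and $R(\vb)=0$ for which the error in round $t$ is at least $1/64$.
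\end{theorem}

\subsection{Extension to an Unknown Signal Level}
\label{sec:free}

Without $\vb$, the center can look for the unbiased explanation that attributes as much as possible to signal. The {\it signal-free} variant of Algorithm~\ref{alg:etc} drops $\lambda$ and computes
\begin{align}
\label{eq:phi}
\phi_t(y)=\max_{(j,z)\in\A}\big\{z^2+w_j^\top(y-z\1)\big\}.
\end{align}
It picks a maximizing pair $(j,z)$ at $y=Y_t$, outputs $\hat Z_t=z$, and lets $\mu_t$ be the point mass at that pair. The updates of $G$ and $w$ are unchanged.

\begin{theorem}
\label{thm:free}
Let $v=\E[Z^2]$. If $T\ge m^5\log(2K)$, the signal-free variant satisfies
\begin{align*}
\frac1T\sum_{t=1}^T\E[(\hat Z_t-Z_t)^2]\le4R_{4/m}(v)+\frac5m.
\end{align*}
\end{theorem}

When $P$ has a density, we can say what this variant learns. Let $\Omega$ be the interior of the convex hull of the support of $P$. We call a convex function $\phi:\Omega\to\R$ a {\it potential} if $\phi(z\1)\ge z^2$ whenever $z\1\in\Omega$.

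\begin{theorem}[the canonical aggregator]
\label{thm:canonical}
Suppose that $P$ has a Lebesgue density.
\begin{enumerate}
\item[(i)] The minimum of $\E[\phi(Y)]$ over potentials is attained and equals $v_*$. For any minimizer $\phi$,
\begin{align}
\label{eq:gradient}
f_*(Y)=\tfrac12\,\1^\top\nabla\phi(Y)
\end{align}
is the unique unbiased explanation with signal level $v_*$.
\item[(ii)] For every $v\le v_*$, the largest error of $f_*$ over $\C_0(v)$ is at most $4R(v)$. Any aggregator with this property, with any constant in place of $4$, equals $f_*$ almost surely.
\item[(iii)] For the signal-free variant, $\frac1T\sum_{t\le T}\E[(\hat Z_t-f_*(Y_t))^2]\to0$ as $m\to\infty$ with $T\ge m^5\log(2K)$.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices~\ref{app:free} and \ref{app:canonical}. To interpret \eqref{eq:gradient}, consider potentials $\phi(y)=(u^\top y)^2$ with $\1^\top u=1$. Minimizing over this family gives the classical minimum-variance weights, and \eqref{eq:gradient} returns $u^\top Y$. Theorem~\ref{thm:canonical} says that the right nonlinear extension replaces these quadratics with all convex functions.

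\section{A Comparison With Weighted Averages}

A minimax guarantee is useful only if the minimax error is small. This section compares it with two benchmarks.

\subsection{Benchmarks}

\subsubsection*{Fixed weights}

Suppose that $\E[Y]=0$ and that $S=\E[YY^\top]$ is positive definite. Let
\begin{align*}
v_L=\frac1{\1^\top S^{-1}\1},\qquad L=v_L\1^\top S^{-1}Y.
\end{align*}
Then $L$ is the minimum-variance weighted average, and $\E[L^2]=v_L$. An unbiased explanation with signal level $v$ has $\E[Z']=0$ and $\E[YZ']=v\1$. The best affine aggregator for it is therefore $(v/v_L)L$, with error
\begin{align}
\label{eq:linear}
v\,(1-v/v_L).
\end{align}
Its weights $vS^{-1}\1$ are those to which predict-each-worker converges in the Gaussian model.

\subsubsection*{Oracle weights}

Let $\nu:[-1,1]\to\R^K$ be continuous, with $\1^\top\nu(s)=1$ for all $s$. An oracle that may consult the outcome when choosing weights reports $\nu(Z)^\top Y$. We denote its error by $r_\nu=\E[(\nu(Z)^\top Y-Z)^2]$.

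\subsection{Performance Comparisons}

Our first comparison identifies when fixed weights suffice. The criterion involves only observable quantities.

\begin{theorem}
\label{thm:linear}
Suppose that $\E[Y]=0$ and $S\succ0$. Then $0<v_*\le v_L$, and $R(v)\ge v(1-v/v_*)$ for all $v\le v_*$. Moreover:
\begin{enumerate}
\item[(i)] If $\E[Y\mid L]=L\1$, then $v_*=v_L$ and $R(0)=v_L/4$. For each $v\in[v_L/2,v_L]$, the aggregator $(v/v_L)L$ is minimax over $\C_0(v)$.
\item[(ii)] If $\E[Y\mid L]\ne L\1$ with positive probability and $P$ has a density, then $R(v)\to0$ as $v\uparrow v_*$. In this limit, the errors of all affine aggregators under all members of $\C_0(v)$ stay bounded away from zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Case (i) includes elliptical distributions. Its proof does not use boundedness, so it also covers the Gaussian model. It further shows that the factor of four in Section~\ref{sec:free} cannot be improved. If $P$ is uniform on a centered ellipsoid, then $f_*=L$, whose error under the explanation $Z'=0$ is $v_L=4R(0)$.

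The next result shows that the center can compete with oracle weights, provided they do not vary too quickly.

\begin{theorem}
\label{thm:oracle}
Suppose that $\|\nu(s)\|_1\le\Lambda$ for all $s$ and that, with probability at least $1-\delta$, the function $s\mapsto\nu(s)^\top Y$ is $\rho$-Lipschitz, where $\rho<1$. Then
\begin{align*}
R(\E[Z^2])\le\frac{r_\nu+12\Lambda\delta}{(1-\rho)^2}.
\end{align*}
\end{theorem}

Constant weights give $\rho=\delta=0$. So when $\vb=\E[Z^2]$, the policy of Theorem~\ref{thm:minimax}(iii) is asymptotically no worse than averaging, whatever the dependence among errors.

Since weights sum to one, the Lipschitz condition involves only the errors $Y-Z\1$. When these are small, we can find the minimax error to first order. Fix $K$ and a pair $(Z,\xi)$, let $Y=Z\1+\sigma\xi$, and assume the following.
\begin{enumerate}
\item[(A1)] $Z$ has mean zero. It has a density $p$ that is continuous and positive on an interval $[z_-,z_+]\subset(-1,1)$ and zero elsewhere.
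\item[(A2)] Given $Z=z$, the vector $\xi\in[-1,1]^K$ has mean zero and a density. Its distribution is weakly continuous in $z\in[z_-,z_+]$, and its covariance matrix $\Sigma(z)$ is positive definite and Lipschitz in $z$.
\end{enumerate}
Let
\begin{align*}
r=\E\left[\frac1{\1^\top\Sigma(Z)^{-1}\1}\right],\qquad
r_{\mathrm{fixed}}=\frac1{\1^\top\E[\Sigma(Z)]^{-1}\1}.
\end{align*}
By the Gauss--Markov theorem, $\sigma^2r$ is the error of the best oracle weights.

\begin{theorem}[small errors]
\label{thm:small}
Under (A1) and (A2), as $\sigma\to0$,
\begin{align*}
R(\E[Z^2])=(r+o(1))\,\sigma^2
\qquad\text{and}\qquad
\E[(f_*(Y)-Z)^2]=(r+o(1))\,\sigma^2,
\end{align*}
whereas the best affine aggregator has error $(r_{\mathrm{fixed}}+o(1))\,\sigma^2$.
\end{theorem}

Theorems~\ref{thm:oracle} and \ref{thm:small} are proved in Appendices~\ref{app:oracle} and \ref{app:small}. In this regime, the factor of four disappears. The canonical aggregator matches the oracle although it is computed from $P$ alone, and knowing the signal level would not improve the guarantee to first order.

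For an example, let $K=2$ and let $Z$ be uniform on $[-\frac12,\frac12]$. Given $Z=z$, let $\xi_1$ and $\xi_2$ be independent and uniform, with variances $\epsilon+(z)_+/2$ and $\epsilon+(-z)_+/2$, where $0<\epsilon\le1/12$. Each crowdworker is a specialist in half of the range. Then $r\le\epsilon$ and $r_{\mathrm{fixed}}\ge1/32$, so the advantage over fixed weights can be arbitrarily large.

\section{Literature Review}

We first discuss work on aggregation without ground truth, and then work in other settings from which we borrow ideas.

\textbf{Aggregation without ground truth.} Most methods restrict the dependence among errors, through conditional independence \citep{dawid1979}, approximately uncorrelated errors \citep{dror2017}, or a graphical model \citep{bala2026}. \citet{cheng2022} study the risk of relying on a misspecified model. \citet{kagrecha2024} allow any positive definite error covariance and prove asymptotic optimality in the Gaussian case. Their weights are proportional to the minimum-variance weights of \citet{bates1969}. Half-sibling regression \citep{scholkopf2015} removes nonlinear shared errors, but it relies on predictors that are independent of the outcome. We are not aware of earlier work that determines the minimax error under unbiasedness alone.

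The closest method is that of \citet{balsubramani2015}. They aggregate binary classifiers using unlabeled data and bounds on each classifier's accuracy, and they obtain the minimax rule by minimizing a convex dual objective. Inequality \eqref{eq:cert} follows their template. Our constraints differ in that they condition on a continuous latent outcome and require no knowledge of any individual crowdworker's accuracy. \citet{arieli2018} and \citet{kong2026} obtain worst-case guarantees for calibrated forecasts, where the conditioning in \eqref{eq:unbiased} is reversed.

\textbf{Other problem settings.} An unbiased explanation is a self-consistent approximation of $Y$, in the sense of \citet{hastie1989}, that is confined to the diagonal. \citet{hiew2025} propose denoising a distribution by maximizing variance among self-consistent approximations in a prescribed family. The definition of $v_*$ is an instance of their principle. Its dual over convex functions parallels the theory of moment persuasion \citep{dworczak2024}, and our passage from an optimal potential to a unique map follows the argument of \citet{brenier1991}. What we add is the guarantee on the error in estimating the true outcome, its optimality, and an algorithm whose data requirement is logarithmic in $K$.

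Our price updates are exponentiated gradient \citep{kivinen1997} and online gradient descent \citep{zinkevich2003}. Proving a minimax theorem through such updates follows \citet{freund1999}. The potential behind Theorem~\ref{thm:oracle} is a form of the quasi-likelihood of \citet{wedderburn1974}. The halfspaces in the proof of Theorem~\ref{thm:small} solve problems of quantile regression type \citep{koenker1978}, whose connection with mean independence was developed by \citet{carlier2016}.

\section{Concluding Remarks}

We determined the best guarantee available to a center that repeatedly engages unbiased crowdworkers with bounded estimates, and we gave an efficient self-supervised algorithm that attains it asymptotically. Unbiasedness is enough to learn how skills and shared errors vary with the outcome, to the extent made precise in Theorems~\ref{thm:oracle} and \ref{thm:small}.

Our results have limits. We match the clairvoyant of the hardest explanation, and the clairvoyant of the actual crowd can do better. By Theorem~\ref{thm:minimax}(i), closing that gap for all crowds requires more assumptions. We do not know the optimal exponent of $m$ in Theorem~\ref{thm:minimax}(ii), and Theorem~\ref{thm:small} concerns a fixed number of crowdworkers and an unlimited history. Natural next steps are to treat vector-valued estimates, context, and missing estimates, and to evaluate the approach on real data.

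\appendix

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

We use two lemmas. The first lets us pass to limits of explanations.

\begin{lemma}
\label{lem:compact}
Suppose $Z'_n\in\C_{\beta_n}(v)$ and $\beta_n\to\beta$. Along a subsequence, the joint distributions converge weakly to some $Z'\in\C_\beta(v)$, with $\E[Z_n'^2]\to\E[Z'^2]$ and $\limsup_n\mmse(Z'_n)\le\mmse(Z')$. Consequently, the maxima defining $v_*$ and $R_\beta(v)$ are attained, and $R_\beta(v)\downarrow R(v)$ as $\beta\downarrow0$.
\end{lemma}

\begin{proof}
The distributions live on a compact set, so a subsequence converges weakly. The limit has first marginal $P$, and second moments converge. We have $\bias(Z')=\sup_u\E[u(Z')^\top(Y-Z'\1)]$, where $u$ ranges over continuous functions into the unit $\ell_1$ ball. We also have $\mmse(Z')=\inf_f\E[(f(Y)-Z')^2]$, where $f$ ranges over continuous functions. Both identities follow from density of continuous functions in $L^2$. Hence $\bias$ is lower semicontinuous and $\mmse$ is upper semicontinuous. The consequences follow by taking maximizing sequences.
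\end{proof}

The second lemma describes the imagined outcomes. Let $w_t$ and $\lambda_t$ be the prices used in round $t$; they depend only on $Y_{1:t-1}$. Let $\tau$ be uniform on $\{1,\ldots,T\}$ and independent of the data, and set $Y=Y_\tau$, which has distribution $P$. Given $\tau$ and the data, draw $(J,\tilde Z)$ from $\mu_\tau$. Define
\begin{align*}
b=\sum_{j=1}^m\big\|\E[\I\{J=j\}(Y-\tilde Z\1)]\big\|_\infty,\qquad Z'=\E[\tilde Z\mid J].
\end{align*}

\begin{lemma}
\label{lem:regret}
Suppose $T\ge m^5\log(2K)$. For Algorithm~\ref{alg:etc} and its signal-free variant,
\begin{gather}
\E[w_{\tau,J}^\top(Y-\tilde Z\1)]\le-mb+3/m,\label{eq:regw}\\
\bias(Z')\le b,\qquad \E[\tilde Z^2]-\E[Z'^2]=\E[(\tilde Z-Z')^2]\le1/m^2.\label{eq:round}
\end{gather}
For Algorithm~\ref{alg:etc}, with $d=(\vb-\E[\tilde Z^2])_+$,
\begin{align}
\E[\lambda_\tau(\tilde Z^2-\vb)]\le-md+1/m.\label{eq:regl}
\end{align}
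\end{lemma}

\begin{proof}
Let $\eta=1/m^2$ and $\Phi(G)=\eta^{-1}\log\big(\frac1K\sum_k\cosh(\eta G_k)\big)$, so that $w_j=-m\nabla\Phi(G_j)$. We have $\Phi(0)=0$ and $\Phi(G)\ge\|G\|_\infty-\eta^{-1}\log(2K)$. The second derivative of $\Phi$ in direction $g$ is $\eta$ times the variance of a random variable with values in $\{\pm g_k\}$. Therefore
\begin{align*}
\Phi(G+g)\le\Phi(G)+\nabla\Phi(G)^\top g+\tfrac\eta2\|g\|_\infty^2.
\end{align*}
Let $g_{t,j}$ be the increment of $G_j$ in round $t$. Since $\|g_{t,j}\|_\infty\le2\sum_z\mu_t(j,z)$, we have $\sum_j\|g_{t,j}\|_\infty^2\le4$. Summing over $t$ and $j$ gives
\begin{align*}
\sum_{t,j}w_{t,j}^\top g_{t,j}\le-m\sum_j\Big\|\sum_tg_{t,j}\Big\|_\infty+m^4\log(2K)+\frac{2T}m.
\end{align*}
Dividing by $T$, taking expectations, and applying Jensen's inequality to the norms yields \eqref{eq:regw}.

Next, $b=\E\|\E[Y\mid J]-Z'\1\|_\infty$. This is at least $\bias(Z')$ because $Z'$ is a function of $J$. Given $J$, the variable $\tilde Z$ lies in an interval of length $2/m$, so its variance is at most $1/m^2$. This proves \eqref{eq:round}.

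Finally, let $c_t=\sum_{j,z}\mu_t(j,z)(z^2-\vb)\in[-1,1]$. For any fixed $\lambda\in[0,m]$,
\begin{align*}
(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-\tfrac2m(\lambda_t-\lambda)c_t+\tfrac1{m^2}.
\end{align*}
Summing gives $\sum_t(\lambda_t-\lambda)c_t\le m^3/2+T/(2m)\le T/m$, since $T\ge m^4$. Taking expectations with $\lambda=m\I\{d>0\}$ yields \eqref{eq:regl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Take a member of $\C_0(\vb)$ that attains $R(\vb)$. Earlier rounds are independent of $(Y_t,Z_t)$, so no policy improves on $\E[Z_t\mid Y_t]$, whose error is $R(\vb)$.

(ii) Let $j(z)$ be the first index with $z\in I_{j(z)}$. The expression in braces in \eqref{eq:loss} is convex in $z$, because $\lambda\ge0$. Its maximum over an interval is thus attained at an endpoint, and
\begin{align*}
(\hat Z_t-Z_t)^2+\lambda_t(Z_t^2-\vb)+w_{t,j(Z_t)}^\top(Y_t-Z_t\1)\le\ell_t.
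\end{align*}
The prices are independent of $(Y_t,Z_t)$. So the second term has a nonnegative mean, and the third has mean zero by \eqref{eq:unbiased}. This proves the first inequality and shows that $\E[\ell_\tau]\ge0$. For the second,
\begin{align*}
\E[\ell_\tau]&\overset{(a)}{=}\E[(\hat Z_\tau-\tilde Z)^2]+\E[\lambda_\tau(\tilde Z^2-\vb)]+\E[w_{\tau,J}^\top(Y-\tilde Z\1)]\\
&\overset{(b)}{\le}\mmse(\tilde Z)-m(b+d)+4/m.
\end{align*}
Step $(a)$ holds because $\mu_t$ is supported on maximizing pairs. Step $(b)$ uses Lemma~\ref{lem:regret} and the identity $\hat Z_\tau=\E[\tilde Z\mid\tau,Y_{1:T}]$, in which the conditioning variables determine $Y$.

Since $\mmse(\tilde Z)\le1$ and $m\ge2$, it follows that $b+d\le3/m$. By \eqref{eq:round}, $Z'\in\C_{4/m}(\vb)$. The square roots of $\mmse(\tilde Z)$ and $\mmse(Z')$ are $L^2$ distances to the same subspace. They differ by at most $1/m$, and each is at most one. Hence $\mmse(\tilde Z)\le R_{4/m}(\vb)+2/m$, which completes (ii).

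(iii) Lemma~\ref{lem:compact} gives the limit. For large $t$, let $m$ be the largest integer with $m^5\log(2K)\le t-1$, and run Algorithm~\ref{alg:etc} on $Y_{1:t-1}$. Compute the minimizer of \eqref{eq:loss} at $Y_t$ for each of the $t-1$ prices used, and output the average. Each of these estimates has the same error as in the round in which its prices were used. By convexity and (ii), the average has error at most $R_{4/m}(\vb)+6/m$ under every member of $\C_0(\vb)$. This tends to $R(\vb)$, and (i) supplies the matching lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:slack}}
\label{app:slack}

\begin{proof}
Let $U$ and $V$ be independent and uniform on $\{\pm1/4\}$, and let $\delta=1/(2t)$. We start from the estimates $(U+V,\ U+V+\delta U,\ U+V+\delta V)$. In the first crowd, $Z=U$, and the second estimate is replaced by zero with probability $\delta/(1+\delta)$, independently of everything else. In the second crowd, $Z=V$, and the third estimate is replaced instead. Both crowds are unbiased.

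In the first crowd, $V=(Y_3-Y_1)/\delta$ and $U=Y_1-V$, where subscripts index crowdworkers. Any unbiased explanation therefore has $\E[V\mid Z']=0$ and $Z'=\E[U\mid Z']$. If also $\E[Z'^2]\ge\E[U^2]$, then $Z'=U$. So $R(\vb)=0$, and the same holds for the second crowd by symmetry.

With probability at least $1-t\delta=1/2$, nothing is replaced in the first $t$ rounds. On that event the two crowds generate the same data. Since $(x-U)^2+(x-V)^2\ge(U-V)^2/2$ for every $x$, the two errors sum to at least $\frac14\E[(U-V)^2]=1/32$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

We first show that two explanations in the same class cannot be far apart.

\begin{lemma}
\label{lem:diam}
If $Z',Z''\in\C_\beta(v)$ are defined jointly with the same $Y$, then $\E[(Z'-Z'')^2]\le4R_\beta(v)$.
\end{lemma}

\begin{proof}
Let $W$ equal $Z'$ or $Z''$ according to an independent fair coin. Conditioning on the coin and applying Jensen's inequality shows that $W\in\C_\beta(v)$. With $f(Y)=\E[W\mid Y]$,
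\begin{align*}
R_\beta(v)\ge\mmse(W)=\tfrac12\E[(f(Y)-Z')^2+(f(Y)-Z'')^2]\ge\tfrac14\E[(Z'-Z'')^2].
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The function $\phi_t$ in \eqref{eq:phi} is convex and independent of $Y_t$. For $z\in I_j$, the map $\zeta\mapsto\zeta^2+(z-\zeta)w_j^\top\1$ is convex and equals $z^2$ at $\zeta=z$. Hence $\phi_t(z\1)\ge z^2$ on $[-1,1]$. Applying Jensen's inequality conditionally on an unbiased explanation with signal level $v_*$ gives $\E[\phi_t(Y_t)]\ge v_*$.

In the notation of Lemma~\ref{lem:regret}, we now have $\tilde Z=\hat Z_\tau$, and \eqref{eq:regw} gives
\begin{align}
\label{eq:sandwich}
v_*\le\E[\phi_\tau(Y)]\le\E[\tilde Z^2]-mb+3/m.
\end{align}
Thus $b\le3/m$ and $\E[\tilde Z^2]\ge v_*-3/m$. By \eqref{eq:round}, $Z'\in\C_{4/m}(v_*)\subseteq\C_{4/m}(v)$. The true outcome $Z_\tau$ also belongs to $\C_{4/m}(v)$. Lemma~\ref{lem:diam}, \eqref{eq:round}, and the triangle inequality give
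\begin{align*}
\E[(\hat Z_\tau-Z_\tau)^2]\le\Big(2\sqrt{R_{4/m}(v)}+\frac1m\Big)^2\le4R_{4/m}(v)+\frac5m.
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:canonical}}
\label{app:canonical}

The boundary of a convex set is Lebesgue-null, so $P(\Omega)=1$. Conditional means of $Y$ then lie in $\Omega$ as well. In particular, $\Omega$ meets the diagonal $\R\1$ at $\E[Y]$. We use two standard facts about finite convex functions on an open convex set: they are differentiable almost everywhere, and any pointwise bounded sequence of them has a subsequence that converges to a convex function \citep[Theorems 25.5 and 10.9]{rockafellar1970}. We also need a separation lemma.

\begin{lemma}
\label{lem:sep}
If $\varphi:\Omega\to\R$ is convex and is nonnegative on $\Omega\cap\R\1$, then there is a vector $a$ with $\1^\top a=0$ and $\varphi(y)\ge a^\top y$ on $\Omega$.
\end{lemma}

\begin{proof}
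The open convex set $\{(y,s):y\in\Omega,\ s>\varphi(y)\}$ is disjoint from the subspace $\R\1\times\{0\}$. So some linear function $\alpha s-a^\top y$ vanishes on the subspace and is positive on the set. Evaluating it at a diagonal point of $\Omega$ and a large $s$ shows that $\alpha>0$. We normalize $\alpha$ to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
For every potential $\phi$ and unbiased explanation $Z'$, Jensen's inequality gives
\begin{align}
\label{eq:weak}
\E[Z'^2]\le\E[\phi(Z'\1)]\le\E[\phi(Y)].
\end{align}
So every potential has $\E[\phi(Y)]\ge v_*$.

{\it Existence of a minimizer.} For each $m$, run the signal-free variant with some $T\ge m^5\log(2K)$, and let $\phi^{(m)}(y)=\E[\phi_\tau(y)]$. This is a potential. By \eqref{eq:sandwich} and \eqref{eq:round}, $\int\phi^{(m)}dP\le\E[Z_m'^2]+4/m$ for some $Z'_m\in\C_{4/m}(v_*)$. Lemma~\ref{lem:compact} then implies that $\int\phi^{(m)}dP\to v_*$.

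By Lemma~\ref{lem:sep}, we can make $\phi^{(m)}$ nonnegative by subtracting a function $a^\top y$ with $\1^\top a=0$. This changes neither its values on the diagonal nor its mean.

Now fix $y\in\Omega$. It lies in the interior of the convex hull of finitely many points of the support of $P$. Take small balls $N_i$ around these points, and let $y_i=\E[Y\mid Y\in N_i]$. If the balls are small enough, $y$ lies in the convex hull of the $y_i$. By convexity and nonnegativity,
\begin{align*}
0\le\phi^{(m)}(y)\le\max_i\phi^{(m)}(y_i)\le\max_i\frac{\int\phi^{(m)}dP}{P(N_i)}.
\end{align*}
The sequence is therefore pointwise bounded, and a subsequence converges to a potential $\phi$. Fatou's lemma gives $\E[\phi(Y)]\le v_*$.

{\it The gradient formula.} Let $\phi$ be any minimizer and let $Z'\in\C_0(v_*)$. Both inequalities in \eqref{eq:weak} are then equalities. For almost every value $z$ of $Z'$,
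\begin{align*}
\E[\phi(Y)\mid Z'=z]=z^2,\qquad\E[Y\mid Z'=z]=z\1,
\end{align*}
and $\phi$ is differentiable at $Y$ with conditional probability one. Fix such a $z$. The convex function $\phi(y)-z^2-2z(\1^\top y/K-z)$ is nonnegative on the diagonal. By Lemma~\ref{lem:sep}, there is a vector $a$ with $\1^\top a=0$ such that
\begin{align*}
\phi(y)\ge H(y):=z^2+2z(\1^\top y/K-z)+a^\top y\qquad\text{for all }y\in\Omega.
\end{align*}
Given $Z'=z$, both $\phi(Y)$ and $H(Y)$ have mean $z^2$, so they are almost surely equal. At a point of differentiability where they are equal, their gradients agree. Hence $\1^\top\nabla\phi(Y)=\1^\top\nabla H=2z$. This shows that $Z'=f_*(Y)$ and proves (i).

{\it Parts (ii) and (iii).} Since $f_*(Y)\in\C_0(v)$ for all $v\le v_*$, Lemma~\ref{lem:diam} gives the factor of four. By (i), $R(v_*)=0$. An aggregator whose error over $\C_0(v_*)$ is at most a multiple of $R(v_*)$ must therefore equal $f_*$. For (iii), apply Theorem~\ref{thm:free} with outcomes $f_*(Y_t)$. The resulting bound $4R_{4/m}(v_*)+5/m$ tends to zero by Lemma~\ref{lem:compact}.
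\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

\begin{proof}
For an unbiased explanation $Z'$ and any $c\in\R$, we have $\E[LZ']=\E[Z'^2]$, so
\begin{align}
\label{eq:cL}
\E[(cL-Z')^2]=c^2v_L+(1-2c)\E[Z'^2].
\end{align}
Taking $c=1$ shows that $v_*\le v_L$, with equality exactly when $L$ is itself an unbiased explanation.

To see that $v_*>0$, choose $\kappa>0$ with $\kappa|L|\le1$. Given $Y$, let $Z'=\pm\kappa v_L$ with probabilities $(1\pm\kappa L)/2$. This explanation is unbiased because $\E[Y]=0$ and $\E[YL]=v_L\1$.

Next, let $Z_*\in\C_0(v_*)$ and $q=v/v_*$. Using an independent coin, let $Z'$ equal $Z_*$ with probability $q$ and zero otherwise. The constant zero is an unbiased explanation, so $Z'\in\C_0(v)$. Moreover,
\begin{align*}
\mmse(Z')=qv_*-q^2\,\E\big[\E[Z_*\mid Y]^2\big]\ge qv_*(1-q)=v(1-v/v_*).
\end{align*}

(i) Here $v_*=v_L$. If $c=v/v_L\ge1/2$, then \eqref{eq:cL} is at most $v(1-v/v_L)$ on $\C_0(v)$, which matches the lower bound. Taking $c=1/2$ gives $R(0)\le v_L/4=R(v_L/2)\le R(0)$.

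(ii) Here $0<v_*<v_L$. As $v\uparrow v_*$, the signal levels in $\C_0(v)$ tend to $v_*$, and \eqref{eq:linear} tends to $v_*(1-v_*/v_L)>0$. Meanwhile, $R(v)\le R_{v_*-v}(v_*)\to R(v_*)=0$ by Lemma~\ref{lem:compact} and Theorem~\ref{thm:canonical}.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

We prove a slightly stronger statement, which we need again in Appendix~\ref{app:small}. Let $F_y(s)=\nu(s)^\top y-s$, and let $f(y)$ be the smallest maximizer of $x\mapsto\int_0^xF_y(s)\,ds$ on $[-1,1]$.

\begin{lemma}
\label{lem:oracle}
Under the assumptions of Theorem~\ref{thm:oracle}, every unbiased explanation $Z'$ satisfies
\begin{align*}
\E[(f(Y)-Z')^2]\le\frac{r_\nu+12\Lambda\delta}{(1-\rho)^2}-\frac{\E[Z'^2]-\E[Z^2]}{1-\rho}.
\end{align*}
\end{lemma}

\begin{proof}
Let $B(y,z)=2\int_z^{f(y)}F_y(s)\,ds$. Since $\Lambda\ge1$, we have $0\le B\le8\Lambda$. Unbiasedness gives $\E[F_Y(s)\mid Z']=Z'-s$, so
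\begin{align*}
\E[B(Y,Z')]=\E[B(Y,0)]-\E\Big[2\int_0^{Z'}(Z'-s)\,ds\Big]=\E[B(Y,0)]-\E[Z'^2].
\end{align*}
The same identity holds for $Z$.

When $s\mapsto\nu(s)^\top y$ is $\rho$-Lipschitz, $F_y$ decreases at rate at least $1-\rho$. Strong concavity of its integral then gives, for $z\in[-1,1]$,
\begin{align*}
(1-\rho)(f(y)-z)^2\le B(y,z)\le\max_{x\in\R}\{2F_y(z)x-(1-\rho)x^2\}=\frac{F_y(z)^2}{1-\rho}.
\end{align*}
Therefore,
\begin{align*}
(1-\rho)\E[(f(Y)-Z')^2]&\overset{(a)}{\le}\E[B(Y,Z')]+4\delta\\
&\overset{(b)}{=}\E[B(Y,Z)]+4\delta-(\E[Z'^2]-\E[Z^2])\\
&\overset{(c)}{\le}\frac{r_\nu}{1-\rho}+12\Lambda\delta-(\E[Z'^2]-\E[Z^2]).
\end{align*}
Step $(a)$ uses the lower bound on $B$ and, on the exceptional event, $(f-Z')^2\le4$. Step $(b)$ uses the identity above. Step $(c)$ uses the two upper bounds on $B$ and $\E[F_Y(Z)^2]=r_\nu$. Dividing by $1-\rho$ finishes the proof.
\end{proof}

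Theorem~\ref{thm:oracle} follows because $\mmse(Z')\le\E[(f(Y)-Z')^2]$ and $\E[Z'^2]\ge\E[Z^2]$ on $\C_0(\E[Z^2])$.

\section{Proof of Theorem~\ref{thm:small}}
\label{app:small}

For small $\sigma$, the vector $Y$ lies in $[-1,1]^K$ and has a density. Let $v=\E[Z^2]$, and define
\begin{align*}
r(s)=\frac1{\1^\top\Sigma(s)^{-1}\1},\qquad\nu(s)=r(s)\Sigma(s)^{-1}\1,
\end{align*}
with $\nu$ extended by constants outside $[z_-,z_+]$. Then $\nu$ is Lipschitz and $r_\nu=\sigma^2r$. The main step is to construct an unbiased explanation that absorbs the oracle's error into the signal.

\begin{lemma}
\label{lem:signal}
As $\sigma\to0$, $v_*-v\ge(r-o(1))\sigma^2$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:signal}.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Since $\nu(s)^\top Y=Z+\sigma\nu(s)^\top\xi$, Lemma~\ref{lem:oracle} applies with $\delta=0$ and $\rho=O(\sigma)$. With $Z'=f_*(Y)$, it gives
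\begin{align*}
0\le\E[(f(Y)-f_*(Y))^2]\le\frac{\sigma^2r}{(1-\rho)^2}-\frac{v_*-v}{1-\rho}.
\end{align*}
Together with Lemma~\ref{lem:signal}, this shows that $v_*-v=(r+o(1))\sigma^2$ and $\E[(f(Y)-f_*(Y))^2]=o(\sigma^2)$.

For small $\sigma$, $f(Y)$ is the root of $F_Y$. Hence $f(Y)-Z=\sigma\nu(f(Y))^\top\xi=\sigma\nu(Z)^\top\xi+O(\sigma^2)$, uniformly. It follows that $f$, and therefore $f_*$, has error $(r+o(1))\sigma^2$.

Theorems~\ref{thm:linear} and \ref{thm:oracle} give $v(v_*-v)/v_*\le R(v)\le\sigma^2r/(1-\rho)^2$, so $R(v)=(r+o(1))\sigma^2$. Finally, $S=v\1\1^\top+\sigma^2\E[\Sigma(Z)]$, so $v_L=v+\sigma^2r_{\mathrm{fixed}}$. The claim about affine aggregators follows from \eqref{eq:linear}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}
\label{app:signal}

\begin{proof}
We find halfspaces on which all crowdworkers have the same mean estimate, show that they are nested, and condition on the partition they generate.

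{\it Balanced halfspaces.} Let $\Lambda=1+\max_s\|\nu(s)\|_1$ and $I_\sigma=[z_-+\Lambda\sigma,\ z_+-\Lambda\sigma]$. Let $C(s)=\E[(Z-s)_+]$. For $s\in I_\sigma$ and $u$ with $\1^\top u=1$, define the convex function
\begin{align*}
Q_s(u)=\E[(u^\top Y-s)_+]-C(s).
\end{align*}
Let $\kappa(x,e)=(x+e)_+-(x)_+-e\I\{x>0\}$. This function is $1$-Lipschitz in $e$, lies in $[0,|e|]$, vanishes for $|x|>|e|$, and satisfies $\int\kappa(x,e)\,dx=e^2/2$. Uniformly over $s\in I_\sigma$ and $\|u\|_1\le\Lambda$,
\begin{align*}
\frac{Q_s(u)}{\sigma^2}
\overset{(a)}{=}\int_{-\Lambda}^{\Lambda}p(s+\sigma x)\,\E[\kappa(x,u^\top\xi)\mid Z=s+\sigma x]\,dx
\overset{(b)}{=}\tfrac12\,p(s)\,u^\top\Sigma(s)u+o(1).
\end{align*}
Step $(a)$ uses $\E[\xi\mid Z]=0$ and the substitution $Z=s+\sigma x$. Step $(b)$ holds because $p$ is uniformly continuous on $[z_-,z_+]$, as is the conditional distribution of $\xi$ in Wasserstein distance.

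The limiting quadratic is strongly convex, uniformly in $s$. Subject to $\1^\top u=1$, it is minimized at $\nu(s)$, with value $\frac12p(s)r(s)$. Let $u_s$ minimize $Q_s$ subject to $\1^\top u=1$ and $\|u-\nu(s)\|_1\le1$. Uniformly over $s\in I_\sigma$,
\begin{align}
\label{eq:Q}
\|u_s-\nu(s)\|_1\le\gamma,\qquad Q_s(u_s)=\tfrac12\sigma^2p(s)r(s)+o(\sigma^2),
\end{align}
for some $\gamma=\gamma(\sigma)\to0$. For small $\sigma$, the norm constraint is therefore inactive. Since $Y$ has a density, $Q_s$ is differentiable. With $A_s=\{u_s^\top Y>s\}$, the first-order condition says that
\begin{align}
\label{eq:balanced}
\E[Y\I_{A_s}]\in\R\1.
\end{align}

{\it An unbiased explanation.} Take an equally spaced grid $s_0<\cdots<s_n$ from one end of $I_\sigma$ to the other, with spacing $h$ of order $\sigma\sqrt{\gamma+\sigma}$. Then $h=o(\sigma)$ and $\sigma\gamma=o(h)$. For small $\sigma$,
\begin{align*}
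|(u_{s_{i+1}}-u_{s_i})^\top Y|=\sigma|(u_{s_{i+1}}-u_{s_i})^\top\xi|\le\sigma(2\gamma+O(h))<h,
\end{align*}
so $A_{s_0}\supseteq\cdots\supseteq A_{s_n}$. Let $\mathcal G$ be the $\sigma$-algebra generated by these events. By nestedness, \eqref{eq:balanced}, and $\E[Y]=0$, the mean of $Y$ on each atom of $\mathcal G$ is a multiple of $\1$. Thus $\E[Y\mid\mathcal G]=Z'\1$ for some $Z'$, which is an unbiased explanation.

{\it Its signal level.} Let $\tilde C(s)=\E[(Z'-s)_+]$. For $s\in[s_i,s_{i+1}]$,
\begin{align*}
\tilde C(s)&\ge\E[(Z'-s)\I_{A_{s_i}}]=C(s_i)+Q_{s_i}(u_{s_i})-(s-s_i)\Pr(A_{s_i}),\\
C(s)&=C(s_i)-(s-s_i)\Pr(Z>s_i)+O(h^2).
\end{align*}
The first line uses $\E[u_{s_i}^\top Y\mid\mathcal G]=Z'$, and the second uses boundedness of $p$. The events $A_{s_i}$ and $\{Z>s_i\}$ differ only when $|Z-s_i|\le\Lambda\sigma$, so their probabilities differ by $O(\sigma)$. Since $h=o(\sigma)$, \eqref{eq:Q} gives
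\begin{align*}
\tilde C(s)-C(s)\ge\tfrac12\sigma^2p(s)r(s)-o(\sigma^2)\qquad\text{uniformly over }s\in I_\sigma.
\end{align*}
To the right of $I_\sigma$, we have $\tilde C(s)-C(s)\ge-\E[(Z-s)_+]$. To the left, since $\E[Z']=\E[Z]$, we have $\tilde C(s)-C(s)\ge-\E[(s-Z)_+]$. These two lower bounds integrate to $O(\sigma^3)$. Using equality of means once more,
\begin{align*}
v_*-v\ge\E[Z'^2]-\E[Z^2]=2\int_\R(\tilde C(s)-C(s))\,ds\ge\sigma^2\int p(s)r(s)\,ds-o(\sigma^2).
\end{align*}
The last integral equals $r$.
\end{proof}

\end{document}
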